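# Implicit Communication in LQG Control Systems Observed Through Periodic Snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract**—A controller can send a message by perturbing the linear quadratic Gaussian (LQG) plant that it regulates. This paper asks how much of this implicit channel survives when the receiver sees the state only once every $k$ steps. The controller observes the state exactly, knows the snapshot times, and has a budget of excess control cost. For scalar plants, we find the capacity for every $k$, every budget, and every level of Gaussian snapshot noise. A linear policy that stiffens the loop before each snapshot is optimal. Moreover, the least control loss for a given rate is exactly the sum of the losses due to process noise alone and to snapshot noise alone. For fully actuated vector plants with noiseless snapshots, we find the capacity whenever the budget per period exceeds an explicit threshold, and we show that the formula can fail below it. Finally, when a continuous-time plant with nondegenerate noise is discretized ever more finely, noiseless snapshots at any fixed spacing attain the same limiting capacity as the entire trajectory.

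**Index Terms**—Implicit communication, LQG control, channel capacity, sampling, entropy inequality.

## I. Introduction

A pedestrian who reads a driver's intention from the motion of a car does not watch the car continuously. Neither does a robot that follows a teammate through a camera. In both cases, the sender corrects its own motion more often than the observer samples it.

Chen and Gündüz [1] formalized communication through motion for LQG systems. Their controller may exceed the optimal control cost by $V$ per step, and their receiver decodes from an observation of every state. With noiseless observations they obtain a separation principle: it is optimal to keep the LQG feedback gain and add an independent Gaussian signal. With noisy observations they obtain a lower bound on the capacity.

This paper asks *how often the receiver needs to look*. Suppose it sees only every $k$-th state. The controller then learns the disturbances between two snapshots before the receiver sees their combined effect. It may cancel them, or it may use them to reach one of many states that represent the same message. Nonlinear strategies of the second kind are powerful in related problems [8], [12], so a converse must account for them.

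Our results assume an exactly observing controller, a known schedule, and the standard LQG conditions of Section III.

1. For scalar plants with noiseless snapshots, we determine the capacity for all $k$ and $V$ (Theorem 1). The separation principle fails whenever $k\ge2$, $V>0$, and the optimal closed-loop pole is nonzero. A linear policy is nevertheless optimal.
2. For fully actuated vector plants with noiseless snapshots, a matrix version of the formula holds when $kV$ exceeds a constant that depends only on the plant and its cost (Theorem 2). Some such condition is necessary (Proposition 1).
3. For any finely discretized plant, fully actuated or not, the loss from seeing only noiseless snapshots at a fixed spacing vanishes with the step size (Theorem 3). The scheme used here is nonlinear.
4. For scalar plants with noisy snapshots, we again determine the capacity for all parameters (Theorem 4).

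The last result has an unexpectedly simple form: the prices of process noise and snapshot noise add. The converses of Theorems 1, 2 and 4 all follow from one sharp inequality between control energy and the entropy of the terminal state (Lemma 3).

Section II discusses earlier work, and Section III sets up the model. Sections IV and V treat noiseless and noisy snapshots. Section VI contains the converses and the proof of Theorem 3, and Section VII concludes.

### A. Notations

Logarithms are natural, $a^+=\max(a,0)$, and $\log^+a=(\log a)^+$. We write $x^t=(x_1,\dots,x_t)$ and $[k]=\{1,\dots,k\}$. Mutual information is $\mathcal I$, differential entropy is $h$, and $\succeq$ is the positive semidefinite order. For a function of frequency, $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega$.

## II. Related Work

The capacity of a fully observed LQG plant was studied in [1] and, through directed information, in [2]. Later work uses the plant to convey a target state to a follower [3]. The receivers in these papers obtain an observation at every step.

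The capacity of sampled Gaussian channels was studied in [4], for a transmitter that does not observe the noise. In Gaussian feedback communication [5]–[7], the transmitter learns the outputs that the receiver has seen. Our policy corrects past noise linearly, as in [5], but our transmitter also sees intermediate outputs that the receiver never sees.

The closest models are channels with interference known at the transmitter. With causal knowledge, modulo-lattice strategies are asymptotically optimal for strong interference and high signal-to-noise ratio [8]. For $k=2$, one period of our channel is a channel with an action-dependent state [9], known causally. Its noncausal Gaussian counterpart was solved in [11], building on [10]. The first step of our converse bounds the information that the output carries about a disturbance by linear estimation, and is a multistage form of the argument in those papers. The new step is to solve the resulting optimization and to show that a causal linear policy attains it. For scalar plants, this follows from closed-loop stability.

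Our noisy converse uses the conditional entropy power inequality in the manner of Bergmans [13]. The scheme for Theorem 3 combines the modulo idea of [8] with Föllmer's drift, whose energy equals a relative entropy [14], [15]. To our knowledge, the capacity of the implicit channel under periodic snapshots has not been studied before.

## III. System Model and Preliminaries

### A. LQG Control Systems

Consider
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^d,$$
where the $w_t\sim\mathcal N(0,\Psi)$ are i.i.d. and independent of the Gaussian initial state. The stage cost is $x_t^\top Fx_t+u_t^\top Gu_t$. Throughout, $\Psi\succ0$, $G\succ0$, $F\succeq0$, $(A,B)$ is controllable, and $(A,F)$ is detectable.

Let $\Gamma$ be the stabilizing solution of the control Riccati equation, and define
$$M=G+B^\top\Gamma B,\quad K=M^{-1}B^\top\Gamma A,\quad \bar A=A-BK,\quad Q=BM^{-1}B^\top .$$
The matrix $\bar A$ is stable, and the optimal average cost is $J^*=\operatorname{Tr}(\Gamma\Psi)$. The plant is *fully actuated* if $\operatorname{rank}B=d$, or equivalently $Q\succ0$.

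We charge the final state its cost-to-go $x^\top\Gamma x$, in place of the terminal cost $x^\top Fx$ of [1]. The optimal gain is then $K$ on every horizon. Write any input as $u_t=-Kx_t+s_t$. Completing squares shows that its total expected cost exceeds the optimum by
$$\sum_t\mathbb E[s_t^\top Ms_t].\tag{1}$$
We call (1) the *energy* of the signal $s$. No independence between $s$ and the state is assumed.

### B. Implicit Communication Through Snapshots

Fix $k\ge1$. A code of rate $R$ uses $n$ periods of $k$ steps to send a uniform message $m$ from a set of size $\lceil e^{nkR}\rceil$. The input $u_t$ is any measurable function of $(m,x^t)$. The receiver decodes from
$$z_l=x_{lk+1}+v_l,\qquad l=0,\dots,n.$$
The $v_l\sim\mathcal N(0,\Psi_v)$ are i.i.d., independent of the message and the plant, and unseen by the controller.

A code is admissible if its energy is at most $nkV$. The capacity $C_k(V)$, in nats per step, is the supremum of the rates of sequences of admissible codes with $n\to\infty$ and vanishing average error probability.

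Number the steps within period $l$ by $t\in[k]$, and put $A_t=\bar A^{k-t}$. The output of the period is
$$Y_l:=x_{lk+1}-\bar A^kx_{(l-1)k+1}=\sum_{t=1}^kA_t(Bs_t+w_t).\tag{2}$$
The controller can compute all earlier disturbances before it chooses $s_t$. Define the Gramians
$$W_t=\sum_{j=t}^kA_jQA_j^\top,\qquad W=W_1,\qquad W_{k+1}=0.$$
When $Q\succ0$, least squares gives, for $t\le k$,
$$y=\sum_{j=t}^kA_jBs_j\quad\Longrightarrow\quad\sum_{j=t}^ks_j^\top Ms_j\ge y^\top W_t^{-1}y.\tag{3}$$

## IV. Noiseless Snapshots at the Receiver

This section assumes $\Psi_v=0$. We state the capacity results and then describe the optimal linear policy.

### A. Capacity

For a scalar plant, with one state and one input, let $\rho=A-BK$ and $V_0=\Psi/Q=J^*+B^{-2}G\Psi$.

**Theorem 1.** *For a scalar plant, every $k\ge1$ and every $V\ge0$,*
$$C_k(V)=\frac1{2k}\sum_{t=1}^k\log(1+p_t),$$
*where $p_1,\dots,p_k$ are the unique nonnegative numbers with $\frac1k\sum_tp_t=V/V_0$ and*
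$$p_{t-1}=\frac{\rho^2p_t}{1+p_t},\qquad 2\le t\le k.\tag{4}$$

Uniqueness holds because $\sum_tp_t$ increases continuously from $0$ to $\infty$ with $p_k$. For $k=1$ we recover the formula $\frac12\log(1+V/V_0)$ of [1]. For larger $k$, the loss from looking less often is exactly the Jensen gap of the sequence (4).

Suppose instead that the signal depends only on the message, as the separation principle prescribes. By (2) and (3), the best rate is then
$$\frac1{2k}\log(1+kV/V_0)=\frac1{2k}\log\Big(1+\sum_tp_t\Big).\tag{5}$$
This is strictly below $C_k(V)$ whenever $k\ge2$, $V>0$ and $\rho\ne0$.

For a fully actuated plant, define
$$\phi_0=\lambda_{\max}\big(\Psi(Q^{-1}+\bar A^\top Q^{-1}\bar A)\big),\qquad E_0=d\phi_0+\sum_{j\ge1}\operatorname{Tr}\big(Q^{-1}\bar A^j\Psi(\bar A^j)^\top\big).$$

**Theorem 2.** *If the plant is fully actuated and $kV>E_0$, then*
$$C_k(V)=\max\Big\{\frac1{2k}\sum_{t=1}^k\log\det(I+QP_t)\ :\ P_k\succeq0,\ \ \sum_{t=1}^k\operatorname{Tr}(P_t\Psi)\le kV\Big\},\tag{6}$$
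*where the remaining matrices are given by*
$$P_{t-1}=\bar A^\top P_t(I+QP_t)^{-1}\bar A.\tag{7}$$

Since $E_0$ does not depend on $k$, the theorem covers all sufficiently long periods for every $V>0$.

We next keep the time between snapshots fixed and let the controller act more often.

**Theorem 3.** *Let $(A_c,B_c)$ be controllable and $(A_c,F_c)$ observable, with $F_c\succeq0$ and $\Psi_c,G_c\succ0$. Fix a snapshot spacing $T>0$ and a loss per unit time $V_c>0$. For $\Delta=T/k$, consider the plant*
$$A=I+\Delta A_c,\qquad (B,\Psi,F,G)=\Delta\,(B_c,\Psi_c,F_c,G_c).$$
*With $\lambda_c=\lambda_{\max}(\Psi_c^{-1}B_cG_c^{-1}B_c^\top)$,*
$$\lim_{k\to\infty}\frac{C_k(V_c\Delta)}{\Delta}=\lim_{k\to\infty}\frac{C_1(V_c\Delta)}{\Delta}=\frac{\lambda_cV_c}{2}.$$

The limit does not depend on $T$. For a scalar plant, the rate (5) per unit time tends to $\frac1{2T}\log(1+\lambda_cV_cT)$, so separation can lose an arbitrarily large factor. Our scheme for Theorem 3 stores the message in fine digits of the snapshot, and it relies on exact observation and timing.

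Theorem 3 also shows that Theorem 2 needs a threshold.

**Proposition 1.** *There is a fully actuated plant with $d=2$, and a pair $(k,V)$, for which $C_k(V)$ is strictly larger than the right side of (6).*

*Proof:* See the Appendix. ∎

### B. Achievability Proof

Assume $Q\succ0$. For $\Theta\succeq0$ and $t\in[k]$, define
$$H_t=(I+W_{t+1}\Theta)^{-1}A_t,\qquad P_t=A_t^\top\Theta H_t,\qquad \mathcal E(\Theta)=\sum_{t=1}^k\operatorname{Tr}(P_t\Psi),$$
$$\Sigma_t=\sum_{j=t}^kH_j\Psi H_j^\top,\qquad L_t=(W_t^{-1}+\Theta)^{-1}.$$
Note that $H_k=I$, $P_k=\Theta$, $P_t\succeq0$ and $\Sigma_t\succeq\Psi$.

**Lemma 1.** *These $P_t$ satisfy (7), and $\prod_t\det(I+QP_t)=\det(I+W\Theta)$. For every real $\phi$,*
$$\Sigma_t-\phi L_t=\sum_{j=t}^kH_j\big[\Psi-\phi(Q^{-1}+P_j)^{-1}\big]H_j^\top.\tag{8}$$

Call $\Theta$ *balanced* if there is $\phi>0$ such that
$$\Sigma_1=\phi L_1\qquad\text{and}\qquad\Sigma_t\succeq\phi L_t\quad\text{for all }t\in[k].\tag{9}$$

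**Lemma 2.** *(a) For a scalar plant, every $\Theta\ge0$ is balanced. (b) Under the hypotheses of Theorem 2, the maximum in (6) is attained, and every maximizer $\Theta=P_k$ is balanced and satisfies $\mathcal E(\Theta)=kV$.*

Both lemmas are proved in the Appendix. In the scalar case $p_t=QP_t$. Theorems 1 and 2 therefore reduce to the following claim:
$$\Theta\text{ balanced and }kV=\mathcal E(\Theta)\quad\Longrightarrow\quad kC_k(V)=\tfrac12\log\det(I+W\Theta).\tag{10}$$

We prove achievability here and the converse in Section VI-A. At the start of a period, the controller selects a target $\mu\in\mathbb R^d$. It then applies
$$s_t=M^{-1}B^\top A_t^\top\Big(W^{-1}\mu-\Theta\sum_{j<t}H_jw_j\Big).\tag{11}$$
Since $A_j-W_{j+1}\Theta H_j=H_j$, substitution in (2) gives
$$Y=\mu+\varepsilon,\qquad\varepsilon=\sum_jH_jw_j\sim\mathcal N(0,\Sigma_1).$$
The errors $\varepsilon$ of different periods are independent. The energy of the period, given $\mu$, is
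$$\mu^\top W^{-1}\mu+\sum_j\operatorname{Tr}(\Theta W_{j+1}\Theta H_j\Psi H_j^\top)=\mu^\top W^{-1}\mu+\mathcal E(\Theta)-\operatorname{Tr}(\Theta\Sigma_1),\tag{12}$$
where we used $H_j^\top\Theta(I+W_{j+1}\Theta)H_j=P_j$.

This is a memoryless Gaussian channel with a quadratic input cost. Choose $\mu\sim\mathcal N(0,\phi W-\Sigma_1)$, which is possible because $\Sigma_1=\phi L_1\preceq\phi W$. By (9),
$$(W^{-1}+\Theta)\Sigma_1=\phi I.\tag{13}$$
Hence $\mathbb E[\mu^\top W^{-1}\mu]=\operatorname{Tr}(\Theta\Sigma_1)$, and the mean of (12) is $\mathcal E(\Theta)$. The Gaussian coding theorem gives the rate $\frac12\log\det(\phi W\Sigma_1^{-1})=\frac12\log\det(I+W\Theta)$ per period. ∎

*Remark 1.* The first term of (11) plans a path to the target. The deviation $e_t$ from this path satisfies $A_t\bar Ae_t=(I+W_t\Theta)\sum_{j<t}H_jw_j$. Together with (22) in the Appendix, this gives $e_{t+1}=(I+QP_t)^{-1}\bar Ae_t+w_t$. For a scalar plant, the pole thus moves from $\rho$ to $\rho/(1+p_t)$, and the loop stiffens as the snapshot approaches.

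## V. Noisy Snapshots at the Receiver

We now consider a scalar plant with $\Psi_v>0$. The receiver no longer knows the state at the start of a period, so the channel has memory across periods.

### A. Capacity

Let $a=\rho^k$ and
$$\sigma(\omega)=\frac{\sum_{j=0}^{k-1}\rho^{2j}}{|1-ae^{i\omega}|^2}.$$
Under optimal control without signaling, the sampled state has stationary spectrum $\Psi\sigma$.

Given $R>0$, let $p_1,\dots,p_k\ge0$ satisfy (4) and $\sum_t\log(1+p_t)=2kR$. Let $\tau>0$ satisfy $\langle\log^+(\sigma/\tau)\rangle=2kR$. Define
$$\mathcal P_w(R)=\sum_{t=1}^kp_t,\qquad\mathcal P_v(R)=\Big\langle\Big(\frac1\tau-\frac1\sigma\Big)^+\Big\rangle.$$
Both functions increase continuously from $0$ to $\infty$.

**Theorem 4.** *For a scalar plant, every $k\ge1$, every $\Psi_v>0$ and every $V>0$, the capacity $C_k(V)$ is the unique $R$ satisfying*
$$V=\frac{G+B^2\Gamma}{kB^2}\Big[\Psi\,\mathcal P_w(R)+\Psi_v\,\mathcal P_v(R)\Big].\tag{14}$$

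The first term is the loss that Theorem 1 requires without snapshot noise. The second is the classical water-filling cost of the same rate without process noise. When both noises are present, the two costs add exactly.

If $e^{kR}\ge1+|a|$, all frequencies are used and $\mathcal P_v(R)=(e^{2kR}-1-a^2)/\sum_{j<k}\rho^{2j}$. For $k=1$, Theorem 4 solves the scalar noisy model of [1] in the case of an exact controller sensor.

### B. Channel Translation

We prove achievability by reducing the plant to a stationary Gaussian noise channel. Rescale the state and the cost so that $\Psi=Q=1$. In terms of the original parameters, the snapshot noise then has variance $\nu=\Psi_v/\Psi$, and the budget per period is $E=kV/V_0$. Equation (14) becomes $E=\mathcal P_w+\nu\mathcal P_v$.

Take $\Theta=p_k$, with the multiplier $\phi$ from Lemma 2(a). Then $\mathcal E(\Theta)=\mathcal P_w$, $1+W\Theta=e^{2kR}$, and $\sigma=W/|1-ae^{i\omega}|^2$. Define
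$$b^*(\sigma)=\phi\min(\sigma,\tau),\qquad q^*(\sigma)=\phi\sigma+\nu(\sigma/\tau-1)^+\ \ge b^*(\sigma).$$
Direct substitution, with $\langle\log\sigma\rangle=\log W$ and $\Sigma_1=\phi W/(1+W\Theta)$, gives
$$\Big\langle\log\frac{q^*+\nu}{b^*+\nu}\Big\rangle=2kR,\qquad\langle\log b^*\rangle=\log\Sigma_1,\qquad\Big\langle\frac{q^*}\sigma\Big\rangle=\phi+\nu\mathcal P_v.\tag{15}$$

The spectrum $Wb^*/\sigma$ is positive and continuous, and its geometric mean is $\Sigma_1$. By spectral factorization, it equals $\Sigma_1|\sum_{j\ge0}c_je^{ij\omega}|^2$ for a real square-summable sequence with $c_0=1$. In period $l$, use (11) with the target
$$\mu_l=\xi_l(m)+\sum_{j=1}^{l-1}c_j\varepsilon_{l-j},$$
where $\xi^n(m)$ is a codeword. The receiver computes
$$z_l-az_{l-1}=\xi_l(m)+\sum_{j=0}^{l-1}c_j\varepsilon_{l-j}+v_l-av_{l-1}.$$

Adding the missing terms $j\ge l$, with independent $\varepsilon_0,\varepsilon_{-1},\dots$, can only degrade this channel. It makes the noise stationary with spectrum $W(b^*+\nu)/\sigma$. Take the input spectrum $W(q^*-b^*)/\sigma$. By the coding theorem for colored Gaussian noise [16] and (15), all rates below $kR$ per period are achievable with codeword power at most $\langle W(q^*-b^*)/\sigma\rangle$.

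The average of $\mathbb E\mu_l^2$ is then at most $W\langle q^*/\sigma\rangle-\Sigma_1$. By (12), (13) and (15), the energy per period is at most
$$\langle q^*/\sigma\rangle+\mathcal P_w-\phi=E.$$
This proves achievability. The converse is in Section VI-C. ∎

## VI. Proofs

### A. Converse Proof of Theorems 1 and 2

The following inequality limits how far any causal controller can reduce the entropy of the output of a period.

**Lemma 3.** *Let $Q\succ0$, and let $\Theta$ be balanced with multiplier $\phi$. Let each $s_t$ be a measurable function of $w^{t-1}$, with finite total energy $E$. Then $Y=\sum_tA_t(Bs_t+w_t)$ satisfies*
$$2\phi\,h(Y)+E-\mathbb E[Y^\top W^{-1}Y]\ \ge\ \phi\log\det(2\pi e\Sigma_1)+\mathcal E(\Theta)-\phi d.\tag{16}$$
*Equality holds for the policy (11) with any fixed target.*

We first deduce the converse of (10) and then prove the lemma.

*Converse proof:* Consider an admissible code. Let $E_l$ be its energy in period $l$. Let $\mathcal H_l$ consist of $m$, $x_1$ and all disturbances before that period. Since $\mathcal H_l$ determines $Y^{l-1}$, Fano's inequality gives
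$$nkR\le\mathcal I(m;Y^n|x_1)+o(n)\le\sum_{l=1}^n\big[h(Y_l)-h(Y_l|\mathcal H_l)\big]+o(n).$$
Lemma 3 applies conditionally on almost every value of $\mathcal H_l$. Averaging yields
$$2\phi\,h(Y_l|\mathcal H_l)+E_l-\mathbb E[Y_l^\top W^{-1}Y_l]\ge\phi\log\det(2\pi e\Sigma_1)+\mathcal E(\Theta)-\phi d.\tag{17}$$
Nonnegativity of the relative entropy with respect to $\mathcal N(0,\phi W)$ gives
$$2\phi\,h(Y_l)\le\phi\log\det(2\pi e\phi W)+\mathbb E[Y_l^\top W^{-1}Y_l]-\phi d.$$
Subtracting, and using (13),
$$h(Y_l)-h(Y_l|\mathcal H_l)\le\frac12\log\det(I+W\Theta)+\frac{E_l-\mathcal E(\Theta)}{2\phi}.$$
Since $\sum_lE_l\le nkV=n\mathcal E(\Theta)$, summing over $l$ proves the converse. ∎

*Proof of Lemma 3:* We bound the left side of (16) in terms of second moments, and then minimize that bound.

Let $D_t=\mathbb E[Y|w^t]-\mathbb E[Y|w^{t-1}]$, and define
$$\tilde Y_t=\sum_{j\ge t}D_j,\qquad S_t=\operatorname{Cov}(\tilde Y_t),\qquad N_t=\mathbb E[D_tw_t^\top]\Psi^{-1}.$$
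We have $D_k=w_k$, so $S_k=\Psi$. Martingale increments are orthogonal. Hence $\mathbb E[\tilde Y_tw_t^\top]=N_t\Psi$, and for $t<k$,
$$S_t-S_{t+1}=\operatorname{Cov}(D_t)\succeq N_t\Psi N_t^\top.\tag{18}$$

*Step 1: entropy.* The vector $Y-w_k$ is a function of $w^{k-1}$, and the disturbances are independent. Therefore
$$h(Y)=h(w_k)+\sum_{t<k}\mathcal I(w_t;Y,w^{t-1})\ge h(w_k)+\sum_{t<k}\mathcal I(w_t;\tilde Y_t).$$
Bound $h(w_t|\tilde Y_t)$ by the Gaussian entropy of the linear estimation error. This gives $2\mathcal I(w_t;\tilde Y_t)\ge\psi(S_t,N_t)$, where
$$\psi(S,N)=-\log\det\big(I-\Psi^{1/2}N^\top S^{-1}N\Psi^{1/2}\big)=\log\frac{\det S}{\det(S-N\Psi N^\top)}.$$
The map $(S,N)\mapsto N^\top S^{-1}N$ is jointly matrix convex, and $X\mapsto-\log\det(I-X)$ is convex and increasing. Thus $\psi$ is convex on the open convex set $\{S\succ N\Psi N^\top\}$. Each $(S_t,N_t)$ with $t<k$ lies in this set by (18).

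*Step 2: energy.* Decompose each $s_j$ into its mean and its martingale increments $s_{j,t}=\mathbb E[s_j|w^t]-\mathbb E[s_j|w^{t-1}]$, $t<j$. The energies of these orthogonal parts add. Moreover,
$$\mathbb EY=\sum_jA_jB\,\mathbb Es_j,\qquad D_t-A_tw_t=\sum_{j>t}A_jBs_{j,t}.$$
Applying (3) to each identity gives
$$E-\mathbb E[Y^\top W^{-1}Y]\ge\sum_{t<k}\operatorname{Tr}\Big(W_{t+1}^{-1}\big[S_t-S_{t+1}-2N_t\Psi A_t^\top+A_t\Psi A_t^\top\big]\Big)-\operatorname{Tr}(W^{-1}S_1).$$
Call the right side $\Lambda$. It is affine in the variables $(S_t,N_t)_{t<k}$.

*Step 3: minimization.* For $0\le t<k$, put
$$Z_t=W_{t+1}^{-1}+\Theta-\phi\Sigma_{t+1}^{-1}.$$
Condition (9) says that $Z_0=0$ and $Z_t\succeq0$. By (18) and the first two steps, the left side of (16) is at least
$$\phi\log\det(2\pi e\Psi)+\phi\sum_{t<k}\psi(S_t,N_t)+\Lambda-\sum_{t<k}\operatorname{Tr}\big(Z_t[S_t-S_{t+1}-N_t\Psi N_t^\top]\big).\tag{19}$$
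This function is convex. At the point $(S_t,N_t)=(\Sigma_t,H_t)$, its gradients with respect to $S_t$ and $N_t$ are
$$\phi(\Sigma_t^{-1}-\Sigma_{t+1}^{-1})+W_{t+1}^{-1}-W_t^{-1}-Z_t+Z_{t-1},$$
$$2\big[(\phi\Sigma_{t+1}^{-1}+Z_t)H_t-W_{t+1}^{-1}A_t\big]\Psi.$$
Both vanish by the definitions of $Z_t$ and $H_t$. The point is therefore a global minimizer.

At this point the last sum in (19) is zero, and the logarithms telescope to $\phi\log\det(2\pi e\Sigma_1)$. Using $A_t-H_t=W_{t+1}\Theta H_t$, followed by (12) and (13),
$$\Lambda=\mathcal E(\Theta)-\operatorname{Tr}(\Theta\Sigma_1)-\operatorname{Tr}(W^{-1}\Sigma_1)=\mathcal E(\Theta)-\phi d.$$
This proves (16). The equality case follows from (12) and (13). ∎

### B. Proof of Theorem 3

We first show that $\Gamma$ stays bounded as $\Delta\to0$. Choose $K_c$ such that $A'=A_c-B_cK_c$ is Hurwitz, and let $X$ solve
$$A'^\top X+XA'=-(F_c+K_c^\top G_cK_c+I).$$
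For small $\Delta$,
$$(I+\Delta A')^\top X(I+\Delta A')+\Delta(F_c+K_c^\top G_cK_c)\preceq X.$$
Thus $X$ bounds the cost-to-go of the gain $K_c$, and $\Gamma\preceq X$. It follows that
$$\bar A=I+O(\Delta),\qquad Q=\Delta B_cG_c^{-1}B_c^\top+O(\Delta^2).\tag{20}$$

*Upper bound.* Since $B^\top\Psi^{-1}B\preceq\lambda_cG\preceq\lambda_cM$,
$$h(Bs_t+w_t)-h(w_t)\le\tfrac12\mathbb E[s_t^\top B^\top\Psi^{-1}Bs_t]\le\tfrac{\lambda_c}2\mathbb E[s_t^\top Ms_t].$$
Fano's inequality then gives $C_k(V)\le C_1(V)\le\lambda_cV/2$.

*The scheme.* Fix $0<D<\lambda_cV_cT/2$, and fix $\epsilon>0$ with $D+2\epsilon<\lambda_cV_cT/2$. Choose a smooth positive density $f$ on $\mathbb R/\mathbb Z$ with $\int f\log f=D$. For a periodic function, let the subscript $\alpha$ denote convolution with $\mathcal N(0,\alpha)$. Define
$$\chi_1(\alpha,z)=\log f_\alpha(z),\qquad\chi_2(\alpha,z)=\frac{(f\log f)_\alpha(z)}{f_\alpha(z)},\qquad g=\partial_z\chi_1.$$
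For the operator $\mathcal A=-\partial_\alpha+g\,\partial_z+\frac12\partial_z^2$, the heat equation gives
$$\mathcal A\chi_1=g^2/2,\qquad\mathcal A\chi_2=0.$$
Both functions equal $\log f$ at $\alpha=0$. As $\alpha\to\infty$, they converge uniformly to $0$ and $D$, respectively. Fix $\alpha_0>0$ at which both are within $\epsilon$ of these limits.

Choose $\beta\in\mathbb R^d$ with $\beta^\top\Psi_c\beta=1$ and $\beta^\top B_cG_c^{-1}B_c^\top\beta=\lambda_c$. Put $\ell=\lfloor\sqrt k\rfloor$, $\delta=\alpha_0/\ell$ and $c=\sqrt{\delta/\Delta}$. Both $\delta$ and $\ell\Delta$ tend to zero.

In each period the controller sends a symbol $U$, uniform on $[0,1)$. Before step $t$ it knows
$$\zeta_t=c\,\beta^\top\sum_{j<t}A_j(Bs_j+w_j)-U.$$
It uses $s_t=0$ for $t\le k-\ell$. For $t>k-\ell$, let $\alpha_t=(k+1-t)\delta$ and $g_t=g(\alpha_t,\zeta_t)$. The controller applies the signal of least energy that satisfies $c\,\beta^\top A_tBs_t=\delta g_t$.

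*Analysis.* In the last $\ell$ steps, (20) gives $A_t=I+O(\ell\Delta)$. Hence
$$s_t^\top Ms_t=\frac{\delta g_t^2}{\lambda_c+O(\ell\Delta)},\qquad\zeta_{t+1}=\zeta_t+\delta g_t+\eta_t,$$
where $\eta_t$ is centered Gaussian, independent of the past, with variance $\delta(1+O(\ell\Delta))$.

The derivatives of $\chi_1$ and $\chi_2$ are bounded on $[0,\alpha_0]\times\mathbb R$. Taylor's formula therefore has expected error $O(\delta^{3/2}+\delta\ell\Delta)$ at each step. Summing over the $\ell$ steps gives, for $i=1,2$,
$$\mathbb E\log f(\zeta_{k+1})=\mathbb E\chi_i(\alpha_0,\zeta_{k-\ell+1})+\delta\sum_{t>k-\ell}\mathbb E[\mathcal A\chi_i(\alpha_t,\zeta_t)]+o(1).$$
The case $i=2$ shows that $|\mathbb E\log f(\zeta_{k+1})-D|\le\epsilon+o(1)$. The case $i=1$ then shows that the energy per period is at most $2(D+2\epsilon)/\lambda_c+o(1)$. For large $k$, this is below the budget $V_cT$.

Finally, $\zeta_{k+1}=c\beta^\top Y-U$, and $u\mapsto f(c\beta^\top Y-u)$ is a probability density on $[0,1)$. Thus
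$$\mathcal I(U;Y)=-h(U|Y)\ge\mathbb E\log f(\zeta_{k+1})\ge D-\epsilon-o(1).$$
The channel from $U$ to $Y$ is memoryless across periods and has bounded input cost, so this rate is achievable. Divide by $T$, then let $\epsilon\downarrow0$ and $D\uparrow\lambda_cV_cT/2$. ∎

### C. Converse Proof of Theorem 4

Use the units and notation of Section V-B, with $R$ the solution of (14). Put $\lambda=1/(\phi+\nu/\tau)$, and define
$$\Omega_\sigma(q,b)=\log\frac{q+\nu}{b+\nu}+\lambda\phi\log b-\frac{\lambda q}\sigma,\qquad0<b\le q.$$
We claim that $(q^*(\sigma),b^*(\sigma))$ maximizes this function for every $\sigma>0$. The function is concave in $(q,\log b)$, and the constraint $\log b\le\log q$ is convex. If $\sigma>\tau$, both partial derivatives vanish at the stated point. If $\sigma\le\tau$, then $q^*=b^*=\phi\sigma$, and the Karush–Kuhn–Tucker (KKT) conditions hold with the multiplier
$$\frac{\phi\tau}{\phi\tau+\nu}-\frac{\phi\sigma}{\phi\sigma+\nu}\ge0.$$
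This proves the claim. The maximum $\Omega^*(\sigma)$ is continuous in $\sigma$, and (15) gives
$$\langle\Omega^*(\sigma)\rangle=2kR+\lambda\big(\phi\log\Sigma_1-\phi-\nu\mathcal P_v\big).\tag{21}$$

Now take any admissible code and reveal $x_1$ to the receiver. The vector with entries $x_{lk+1}-a^lx_1$, $l\in[n]$, equals $\mathsf D^{-1}Y^n$. Here $\mathsf D$ has ones on the diagonal and $-a$ on the subdiagonal. Write
$$\mathsf D^\top\mathsf D/W=O^\top\operatorname{diag}(1/\sigma_1,\dots,1/\sigma_n)\,O$$
with $O$ orthogonal, and let $X=O\mathsf D^{-1}Y^n$. Given $x_1$, the receiver's data are equivalent to the irrelevant noise $v_0$ together with $\tilde X=X+\tilde v$. The vector $\tilde v\sim\mathcal N(0,\nu I)$ is independent of $(X,m,x_1)$.

Define $q_i$ and $b_i$ by
$$q_i=\mathbb EX_i^2,\qquad\log(2\pi eb_i)=2h(X_i|X^{i-1},m,x_1).$$
Then $b_i\le q_i$. Since $\det\mathsf D=1$, we have $h(X|m,x_1)\ge\sum_lh(Y_l|\mathcal H_l)$. Also, $\sum_l\mathbb EY_l^2/W=\sum_iq_i/\sigma_i$. Summing (17) therefore shows that all $b_i>0$ and that
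$$\sum_i\Big(\phi\log b_i-\frac{q_i}{\sigma_i}\Big)\ge n(\phi\log\Sigma_1+\mathcal P_w-\phi-E)=n(\phi\log\Sigma_1-\phi-\nu\mathcal P_v).$$

The conditional entropy power inequality [17] states that $e^{2h(X'+v|U)}\ge e^{2h(X'|U)}+2\pi e\nu$ when the scalar $v\sim\mathcal N(0,\nu)$ is independent of $(X',U)$. It gives
$$2h(\tilde X|m,x_1)\ge2\sum_ih(\tilde X_i|X^{i-1},m,x_1)\ge\sum_i\log\big(2\pi e(b_i+\nu)\big).$$
On the other hand, $2h(\tilde X|x_1)\le\sum_i\log(2\pi e(q_i+\nu))$. Combining the last three bounds,
$$\frac2n\mathcal I(m;\tilde X|x_1)\le\frac1n\sum_i\log\frac{q_i+\nu}{b_i+\nu}\le\frac1n\sum_i\Omega^*(\sigma_i)-\lambda\big(\phi\log\Sigma_1-\phi-\nu\mathcal P_v\big).$$

The eigenvalues of $\mathsf D^\top\mathsf D$ lie in $[(1-|a|)^2,(1+|a|)^2]$. This matrix differs in one entry from the Toeplitz matrix with symbol $|1-ae^{i\omega}|^2$. Szegő's eigenvalue distribution theorem [18] thus gives $\frac1n\sum_i\Omega^*(\sigma_i)\to\langle\Omega^*(\sigma)\rangle$. By (21), the upper bound tends to $2kR$. Fano's inequality completes the proof. ∎

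## VII. Conclusion and Future Work

We studied implicit communication from an exactly observing controller to a receiver that takes snapshots on a known periodic schedule. For scalar plants, the capacity is determined at all periods, budgets and snapshot noise levels. Separation generally fails, but linear policies remain optimal and the costs of the two noises add. With noiseless snapshots, the formula extends to fully actuated plants above a threshold, and the sampling loss vanishes in the fine-discretization limit.

The capacity at a fixed step size remains open for general vector plants below the threshold and for underactuated plants. Proposition 1 shows that (6) cannot be the general answer. It would also be useful to know whether the additivity in (14) has a vector form, and what happens when the controller does not know the snapshot times.

## Appendix

### A.1 Proof of Lemma 1

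From $W_t=W_{t+1}+A_tQA_t^\top$ we get $(I+W_t\Theta)H_t=A_t(I+QP_t)$. Equivalently,
$$(I+W_t\Theta)^{-1}A_t=H_t(I+QP_t)^{-1}.\tag{22}$$
Since $A_{t-1}=A_t\bar A$, substituting (22) into the definition of $P_{t-1}$ gives (7).

Next, $I+W_t\Theta=(I+W_{t+1}\Theta)(I+H_tQA_t^\top\Theta)$, and the second factor has determinant $\det(I+QP_t)$. This proves the product formula.

Finally, set $L_{k+1}=0$. Then
$$L_t-L_{t+1}=(I+W_t\Theta)^{-1}(W_t-W_{t+1})(I+\Theta W_{t+1})^{-1}=H_t(Q^{-1}+P_t)^{-1}H_t^\top,$$
where the second equality uses (22). Summation gives (8). ∎

### A.2 Proof of Lemma 2

(a) Set $\phi=\Sigma_1/L_1$. Since $|\rho|<1$, (7) shows that $P_j$ is nondecreasing in $j$. The bracket in (8) is therefore nondecreasing in $j$, and the full sum in (8) is zero.

If the bracket at $j=t$ is nonnegative, so are all later ones, and $\Sigma_t\ge\phi L_t$. Otherwise, all terms with $j<t$ are nonpositive. The remaining terms then have a nonnegative sum, and again $\Sigma_t\ge\phi L_t$.

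(b) By Lemma 1, problem (6) maximizes $\log\det(I+W\Theta)$ subject to $\Theta\succeq0$ and $\mathcal E(\Theta)\le kV$. The feasible set is compact because $\mathcal E(\Theta)\ge\operatorname{Tr}(\Theta\Psi)$. The objective increases strictly along $\Theta+\epsilon I$, so every maximizer has $\mathcal E(\Theta)=kV$.

The gradients of the objective and of $\mathcal E$ are $L_1$ and $\Sigma_1$. For small $\epsilon>0$, the direction $\epsilon I-\Theta$ enters the interior of the cone and strictly decreases $\mathcal E$ to first order. The KKT conditions therefore hold, and their multiplier is nonzero because $L_1\succ0$. Thus, for some $\phi>0$,
$$\Sigma_1-\phi L_1\succeq0,\qquad\operatorname{Tr}\big(\Theta(\Sigma_1-\phi L_1)\big)=0.\tag{23}$$
In particular, $\operatorname{Tr}(\Theta\Psi)\le\operatorname{Tr}(\Theta\Sigma_1)=\phi\operatorname{Tr}(\Theta L_1)\le\phi d$.

The matrix $P(I+QP)^{-1}$ is bounded above by both $P$ and $Q^{-1}$. Hence (7) gives, for $t<k$ and $1\le j<k$,
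$$P_t\preceq\bar A^\top Q^{-1}\bar A,\qquad P_{k-j}\preceq(\bar A^j)^\top Q^{-1}\bar A^j.$$
The second bound yields $kV\le\phi d+E_0-\phi_0d$, so $\phi>\phi_0$. The first then shows that the bracket in (8) is negative semidefinite for every $j<k$. Consequently,
$$\Sigma_t-\phi L_t\succeq\Sigma_1-\phi L_1\succeq0\qquad\text{for all }t\in[k].$$
At $t=k$, this says $\Theta\succeq\phi\Psi^{-1}-Q^{-1}\succ0$. Now (23) forces $\Sigma_1=\phi L_1$. ∎

### A.3 Proof of Proposition 1

In Theorem 3, take $T=\pi$ and
$$A_c=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad B_c=F_c=G_c=I,\qquad\Psi_c=\operatorname{diag}(1,2).$$
Then $\lambda_c=1$. With $E=V_cT$, Theorem 3 gives $2kC_k(V_c\Delta)\to E$.

Since $A^\top A=(1+\Delta^2)I$, the matrix $\Gamma$ is a multiple of $I$. Hence $\bar A=\varrho\,\mathcal R$, where $\mathcal R$ is the rotation by $\arctan\Delta$ and $\varrho=1-O(\Delta)<1$. With $e_2=(0,1)^\top$,
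$$\Xi:=\sum_tA_t\Psi A_t^\top=\Delta\sum_{j=0}^{k-1}\varrho^{2j}\big(I+\mathcal R^je_2e_2^\top\mathcal R^{-j}\big),\qquad W\preceq\Delta\sum_{j=0}^{k-1}\varrho^{2j}I\preceq\pi I.$$
The weights $\varrho^{2j}$ are bounded away from zero, and $\Delta\sum_j\mathcal R^je_2e_2^\top\mathcal R^{-j}\to\frac\pi2I$. Thus $\Xi\succeq(1+\eta)W$ for some $\eta>0$ and all large $k$.

Let $\Theta$ be feasible in (6), and let $r_1,r_2\in[0,1)$ be the eigenvalues of $W\Theta(I+W\Theta)^{-1}$. Since $W_{t+1}\preceq W$,
$$E\ge\mathcal E(\Theta)\ge\operatorname{Tr}\big(\Theta(I+W\Theta)^{-1}\Xi\big)\ge(1+\eta)(r_1+r_2).$$
For $E<1$, it follows that
$$\log\det(I+W\Theta)=-\log\big((1-r_1)(1-r_2)\big)\le-\log\Big(1-\frac E{1+\eta}\Big).$$
The last expression is strictly less than $E$ when $E$ is small. For such an $E$ and all large $k$, the capacity exceeds the right side of (6). ∎
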